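# The Limits of Locally Adaptive Optimization: Adaptive Seeding for Submodular and Subadditive Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive seeding one selects nodes of a network, waits for a random subset of their neighbors to appear, and spends the rest of a budget $k$ on those neighbors. Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer approximated this problem for monotone submodular objectives using *locally-adaptive* policies, which divide the budget among small blocks in advance. We study how far this method can go.

Our main result determines the cost of locality beyond submodularity. With blocks of size $\beta$, the worst-case ratio between the best adaptive policy and the best locally-adaptive policy is
$$\Theta\left(1+\frac{\log k}{\log(\beta\log k)}\right),$$
both for fractionally subadditive (XOS) and for monotone subadditive objectives. Constant-size blocks therefore lose $\Theta(\log k/\log\log k)$, and a constant loss requires blocks of size $k^{\Omega(1)}$.

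For monotone submodular objectives and any fixed block size, we construct an instance on which locally-adaptive policies obtain less than $0.699$ of the optimum. The previous bound was $0.853$, against a guarantee of $1-1/e\approx0.632$.

Finally, we show that good policies are hard to find beyond submodularity. With polynomially many value and demand queries, the best approximation factor for XOS and monotone subadditive objectives on $n$ neighbors is $n^{1/3}$, up to a factor $O(\log^{1/3}n)$.

## 1 Introduction

A campaign in a social network often cannot reach influential people directly. Seeman and Singer [16] proposed spending part of the budget on accessible users, and the remainder on those of their friends who then show up. Badanidiyuru et al. [4] gave a $((1-1/e)^2-\epsilon)$-approximation for this problem with any monotone submodular objective. Their algorithm rests on a structural fact: little is lost by deciding in advance *where* the second-stage budget is spent, provided one decides later *on whom*. They leave the exact loss open, and they raise the general question of whether objectives that are easy in standard optimization remain easy in adaptive seeding. This paper addresses the following question.

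<p align="center"><i>How much does locality cost, and how much of its power is due to submodularity?</i></p>

**The adaptive seeding model.** There is a set $X$ of *parents* and a set $Y=\mathcal N(X)$ of $n$ *children*. The realization $R\subseteq Y$ contains each child $j$ independently with probability $p_j$. We are also given an integer budget $k\ge2$ and a monotone function $f$ on subsets of $Y$ with $f(\emptyset)=0$. An adaptive policy selects $S\subseteq X$, observes $R$, and selects $T\subseteq R\cap\mathcal N(S)$ with $|S|+|T|\le k$. Its value is $\mathbb E f(T)$, and the best value is $\mathrm{OPT}_A$.

**Locally-adaptive policies.** Let $\beta\ge1$ be an integer. A *$\beta$-block* $B$ consists of a set $S_B$ of at most $\beta$ parents and $t_B\le\beta$ slots. It costs $|S_B|+t_B$. A *$\beta$-local policy* is a list of $\beta$-blocks, possibly overlapping, of total cost at most $k$. After seeing all of $R$, the policy fills each block with at most $t_B$ nodes of $R\cap\mathcal N(S_B)$ and obtains the value of their union. The best expected value is $\mathrm{OPT}_\beta$.

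The $\epsilon$-locally-adaptive policies of [4] allow $1/\epsilon^2$ parents and $2/\epsilon$ slots per block. For $\epsilon\le1/2$ their optimum lies between $\mathrm{OPT}_{\lfloor2/\epsilon\rfloor}$ and $\mathrm{OPT}_{\lfloor1/\epsilon^2\rfloor}$, so our bounds apply to them.

Our examples use one property of local policies. Define the *capacity* of a parent $x$ as $b_x=\sum_{B:x\in S_B}t_B$. Capacities are fixed before the realization. If every child has a single parent, the selected set $T$ always satisfies
$$|T\cap\mathcal N(x)|\le b_x\quad\text{for all }x,\qquad\text{and}\qquad\sum_xb_x\le\beta k.\tag{1}$$

**Beyond submodularity.** A function is *XOS* if it is a maximum of nonnegative additive functions, and *subadditive* if $f(T\cup T')\le f(T)+f(T')$. Monotone submodular functions are XOS, and XOS functions are subadditive. Value queries are too weak for these larger classes [11], so one usually also allows *demand queries*. Given nonnegative prices $\pi$, a demand query returns a set maximizing $f(T)-\pi(T)$, with ties broken by a fixed order. Polynomially many such queries give a $2$-approximation for subadditive maximization under a cardinality constraint [3].

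### 1.1 Warm up: non-adaptive policies

A non-adaptive policy [4] commits to sets $S$ and $W\subseteq\mathcal N(S)$ with $|S|+\sum_{j\in W}p_j\le k$, and obtains $f(W\cap R)$. For submodular functions and large budgets, such policies lose only a constant factor. For XOS functions they can lose a factor $\Omega(k)$.

Let $k$ be even. Arrange the children in $k/2$ rows and $k^k$ columns, with one parent per row and all probabilities equal to $p=k^{-2}$. Let $f(T)$ be the largest number of nodes of $T$ in one column. Some column is fully realized with probability at least $1-1/e$. Hence one slot per parent gives value $\Omega(k)$.

Now fix a non-adaptive set $W$, and let $W_c$ be its part in column $c$. The probability that some $W_c$ has three realized nodes is at most
$$\sum_c(p|W_c|)^3\le(pk)^2\,p|W|\le1/k.$$
So $W$ has value at most $3$. Local policies are thus far stronger than non-adaptive ones here, and one might hope that they lose only a constant factor on all subadditive functions.

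### 1.2 Synopsis

The obstacle to this hope is that a few valuable children can indicate where a large budget should be spent. A local policy must either give up those children or spend the large budget in the wrong place.

For submodular functions we use this effect once. The work lies in building a function for which the wrong place is much worse than the right one. For XOS functions the effect can be repeated along a chain of levels, each determining the location of the next, so that a local policy collects essentially one level.

The matching upper bound shows that such chains are essentially the only obstacle. If the optimum concentrates many children on few parents, a noisy version of its budget allocation reveals little information per selected child. Almost all of these children can then be obtained from a realization that is independent of the allocation. We repeat the argument on the few that remain.

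### 1.3 Results

- **A stronger separation for submodular functions.** In Section 2 we give, for every $\beta$, a monotone submodular instance with $\mathrm{OPT}_\beta<0.699\,\mathrm{OPT}_A$. The analysis in [4] multiplies the worst case of this ratio by $1-1/e$. A sharper bound on the ratio therefore cannot lift that analysis above $0.442$. We do not determine the exact submodular ratio.

- **Our main result: the tight cost of locality for XOS and subadditive functions.** In Section 3 we show that for all $k\ge16$ and $\beta\ge1$, the worst case of $\mathrm{OPT}_A/\mathrm{OPT}_\beta$ is $\Theta(1+\log k/\log(\beta\log k))$. The lower bound uses XOS functions. The upper bound holds for all monotone subadditive functions and does not depend on $n$ or on the probabilities.

- **Nearly tight approximability with demand queries.** In Section 4 we show that polynomially many value and demand queries cannot approximate XOS adaptive seeding within a factor $o((n/\log n)^{1/3})$. We also give an $O(n^{1/3})$-approximation for monotone subadditive functions. In this oracle model, an objective that is easy in standard optimization can thus be polynomially hard to seed adaptively.

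### 1.4 Related work

**Adaptive seeding.** The model is due to [16]. Horel and Singer [8] study scalable algorithms, and Rubinstein, Seeman and Singer [14] study non-uniform costs. The closest work is [4], which introduced locally-adaptive policies and placed their submodular gap between $1-1/e$ and $0.853$. We know of no earlier bounds for adaptive seeding of general XOS or subadditive functions.

**Submodular functions.** Section 2 compares the value of two correlated sets with the value of two independent copies. Dütting et al. [5] use the same comparison to obtain the tight ratios $2/3$ and $3/4$ for consistent maximization of submodular and coverage functions. Our example has the additional requirement that one of the two sets consists of independently realized nodes.

**Stochastic optimization.** Adaptivity gaps for XOS and subadditive functions have been studied in stochastic probing [6, 9, 15]. Multi-level lower bounds are familiar from that literature and from secretary problems [2]. There the weaker policy lacks information. A local policy sees the whole realization before choosing children, so our example must also prevent it from steering toward the capacity it has bought. Lemma 3.2 does this with the list-decoding property of random extractors (see [17]).

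Our upper bound uses Marton's coupling [10], in a form that we prove as Lemma 3.4. Repeatedly shrinking a leftover set follows the fragmentation arguments of [1, 13].

## 2 Separation for submodular functions

**Theorem 2.1.** *For every $\beta$ there is an instance with a monotone submodular objective such that $\mathrm{OPT}_\beta<0.699\,\mathrm{OPT}_A$.*

**Proof outline.** We build a function on a set of *signals* and a set of *responses*, with one response $z_A$ for every $m$-set $A$ of signals. The set $A$ together with $z_A$ has value $1$, while $A$ together with an unrelated response has value $347/497\approx0.6982$. We then make signals cheap and random, and make a single response cost almost the whole budget.

### 2.1 The function

For $s\ge0$ define
$$\varphi(s)=(9-2s)_+,\qquad\psi(s)=\int_s^{s+1}\varphi,\qquad d(s)=\max\{28.5-9s,\ 2\psi(s)\},\qquad a(s)=49.7-\int_0^sd.$$
Thus $\psi(s)$ equals $8-2s$ on $[0,3.5]$, equals $(4.5-s)^2$ on $[3.5,4.5]$, and vanishes afterwards. Also, $d(s)$ equals $28.5-9s$ on $[0,2.5]$ and $2\psi(s)$ afterwards. The slope $-d'$ is $9$ before $2.5$, is $4$ between $2.5$ and $3.5$, and is $2\varphi$ after $3.5$. Hence
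$$d\text{ is convex},\qquad-d'\ge\varphi,\qquad d\ge2\psi,\qquad d(s)\ge\int_s^\infty\varphi.\tag{2}$$
Since $\int_0^\infty d=43.125+4+\frac23<49.7$, the function $a$ is positive.

Let $U$ be a set of $m^2$ signals. For $Q\subseteq U$ write $s=|Q|/m$, and for an $m$-set $A\subseteq U$ write $w_A=|A\setminus Q|/m\in[0,1]$. For a set $Z$ of responses define
$$h(Q,Z)=\begin{cases}a(s)&Z=\emptyset,\\[2pt]\int_0^{w_A}d(s+t)\,dt&Z=\{z_A\},\\[2pt]\int_0^{w_A}\!\int_0^{w_B}\varphi(s+t+t')\,dt'\,dt&Z=\{z_A,z_B\},\\[2pt]0&|Z|\ge3.\end{cases}$$
Let $g(Q\cup Z)=1-h(Q,Z)/a(0)$, so that $g(\emptyset)=0$.

**Lemma 2.2.** *The function $g$ is monotone and submodular.*

*Proof.* It suffices to check that marginals are nonnegative and do not increase when one other element is added.

**Marginals of signals.** Extend $h$ to fractional $Q\in[0,1]^U$ by setting $s=\sum_yQ_y/m$ and $w_A=\sum_{y\in A}(1-Q_y)/m$. The marginal of a signal $y$ is a fixed positive multiple of the integral, along coordinate $y$, of the rate $r_y=-m\,\partial h/\partial Q_y$. Differentiating gives the following rates.

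| $Z$ | position of $y$ | $r_y$ |
|---|---|---|
| $\emptyset$ | any | $d(s)$ |
| $\{z_A\}$ | $y\in A$ | $d(s)$ |
| $\{z_A\}$ | $y\notin A$ | $\int_0^{w_A}-d'(s+t)\,dt$ |
| $\{z_A,z_B\}$ | $y\in A\cap B$ | $\int_0^{w_A+w_B}\varphi(s+t)\,dt$ |
| $\{z_A,z_B\}$ | $y\in B\setminus A$ | $\int_0^{w_A}\varphi(s+t)\,dt$ |
| $\{z_A,z_B\}$ | $y\notin A\cup B$ | $\int_0^{w_A}\big(\varphi(s+t)-\varphi(s+t+w_B)\big)\,dt$ |

The case $y\in A\setminus B$ is symmetric, and $r_y=0$ when $|Z|\ge3$.

Both $d$ and $\varphi$ are convex and nonincreasing. So every rate is nonnegative, nonincreasing in $s$, and nondecreasing in $w_A$ and $w_B$. Adding signals therefore does not increase $r_y$.

Adding a first response leaves a rate of at most $d(s)$. Next, add $z_B$ to $\{z_A\}$. If $y\in A$, the new rate is at most $\int_s^\infty\varphi\le d(s)$. If $y\notin A$, it is at most $\int_0^{w_A}\varphi(s+t)\,dt$, which is at most the old rate by (2). A third response makes the rate zero.

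**Marginals of responses.** We have $h(Q,\emptyset)-h(Q,\{z_A\})=a(s+w_A)>0$. Since $d\ge2\psi$, we also have
$$0\le h(Q,\{z_A,z_B\})\le\int_0^{w_A}\psi(s+t)\,dt\le\tfrac12h(Q,\{z_A\}).\tag{3}$$
So responses have nonnegative marginals. It remains to show, for distinct responses $z,z'\notin Z$, that
$$h(Q,Z)-h(Q,Z+z)-h(Q,Z+z')+h(Q,Z+z+z')\ge0.$$
This is immediate for $|Z|\ge2$, and follows from (3) for $|Z|=1$.

Let $Z=\emptyset$, $z=z_A$ and $z'=z_B$. The derivative of the left side in $w_A$ is at most $-d(s+w_A)+\psi(s+w_A)\le0$, and likewise in $w_B$. We may therefore take $w_A=w_B=1$, which leaves
$$\Delta(s)=a(s)-2\int_s^{s+1}d+\int_s^{s+1}\psi.$$
On $[0,1.5]$ we have $\Delta(s)=8.7-12.5s+4.5s^2$. This is positive because $12.5^2<4\cdot4.5\cdot8.7$. Beyond $1.5$, consider
$$\Delta'(s)=d(s)-2d(s+1)+\psi(s+1)-\psi(s).$$
It equals $2.5-s$ on $[1.5,2.5]$. On $[2.5,3.5]$ it equals $1+2t-3t^2$, where $t=3.5-s\in[0,1]$. After $3.5$ it equals $\psi(s)$. All three expressions are nonnegative, so $\Delta>0$ everywhere. ∎

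### 2.2 The instance

*Proof of Theorem 2.1.* One parent is adjacent to all signals, and each signal is realized with probability $1/m$. For every $m$-set $A\subseteq U$ there is a parent $x_A$ with $K$ private children, all realized with probability $1$. Let $P=|X|+m^2$, $K=mP$ and $k=K+P$.

For a set $T$ of children let $\zeta_A=|T\cap\mathcal N(x_A)|/K$. Define $f(T)=\mathbb E\,g((T\cap U)\cup Z)$, where $Z$ contains each $z_A$ independently with probability $\zeta_A$. Adding a child raises one coordinate of the multilinear extension of $g$ by a fixed amount. The partial derivatives of this extension are nonnegative and nonincreasing, so $f$ is monotone and submodular.

Write $Q=R\cap U$ and $s=|Q|/m$.

**Optimal adaptive.** Select all parents and all realized signals. Choose $A$ with $A\subseteq Q$ or $A\supseteq Q$, and select all children of $x_A$. Since $d\le a(0)$, the value is at least $1-w_A=1-(m-|Q|)_+/m$. The variable $|Q|$ has mean $m$ and variance at most $m$. Hence $\mathrm{OPT}_A\ge1-1/\sqrt m$.

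**Locally adaptive.** Let $\Phi(s)=1-\frac1{a(0)}\int_s^{s+1}d$. This function is concave by (2), and $\Phi(1)=1-15/49.7=347/497$. We have
$$0\le\Phi(s)-g(Q)\le1\qquad\text{and}\qquad g(Q+z_A)\le\Phi(s)+|A\cap Q|/m.$$
Let $T$ be the set selected by a $\beta$-local policy. Then $\sum_A\zeta_A\le k/K=1+1/m$, and $\zeta_A\le b_{x_A}/K$ by (1). Monotonicity and submodularity give
$$f(T)\le g(Q)+\sum_A\zeta_A\big(g(Q+z_A)-g(Q)\big)\le\Phi(s)+\frac1m+\sum_A\frac{b_{x_A}}K\cdot\frac{|A\cap Q|}m.$$
The capacities do not depend on $Q$. Moreover, $\mathbb E|A\cap Q|=1$ and $\mathbb Es=1$. By Jensen's inequality and (1),
$$\mathrm{OPT}_\beta\le\frac{347}{497}+\frac{1+2\beta}m.$$
The theorem follows by taking $m$ large. ∎

## 3 Locality beyond submodularity

This section proves our main result. Let
$$\rho=1+\frac{\ln k}{\ln(\beta\ln k)}.$$

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following hold for all integers $k\ge16$ and $\beta\ge1$.*

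1. *Some instance with budget $k$ and an XOS objective has $\mathrm{OPT}_A\ge c\rho\,\mathrm{OPT}_\beta>0$.*
2. *Every instance with budget $k$ and a monotone subadditive objective has $\mathrm{OPT}_A\le C\rho\,\mathrm{OPT}_\beta$.*

**Proof outline.** For part 1 we build $\Theta(\rho)$ levels, each worth $1$. The children chosen at earlier levels determine which parents are useful at the next level. A local policy can give large capacity to only a few parents, and only a short list of earlier choices leads to them. With high probability, every choice on this list is mostly unrealized.

For part 2 we decompose the optimal second-stage set into pieces whose total value is at most $O(\rho)\,\mathrm{OPT}_\beta$. Each round removes one piece and shrinks the expected size of the remainder by a factor $(\beta\ln k)^{\Omega(1)}$.

### 3.1 The lower bound

Set
$$q=\max\{100,\lceil\beta\ln k\rceil\},\qquad D=\left\lfloor\frac{\ln k}{14\ln q}\right\rfloor.$$
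Since $\ln q\le5\ln(\beta\ln k)$, we have $\rho=O(D+1)$. If $D=0$, part 1 holds trivially, so assume $D\ge1$. Let
$$N=\lfloor k/(2D)\rfloor,\qquad L=q^4,\qquad M=q^7,\qquad n_i=q^{7i}\quad(1\le i\le D).$$
From $q^{14D}\le k$ and $\beta D\le q$ we obtain
$$D\le n_D\le N,\qquad N\ge\frac k{4D},\qquad\sum_in_iL\le2q^{7D+4}\le\frac k2.$$

There are $D$ levels $X_1,\dots,X_D$ of $N$ parents each. Every parent has $M$ private children, numbered $1,\dots,M$. Every child is realized with probability $q^{-2}$.

A *history of length $i$* is a sequence $\sigma=(\sigma_1,\dots,\sigma_i)$ in which $\sigma_\ell$ is a list of $n_\ell$ subsets of $[M]$, each of size $L$. To every history $\sigma$ of length $i<D$, including the empty history, we assign a set $J(\sigma)\subseteq X_{i+1}$ of $n_{i+1}$ parents. The next lemma provides the assignment.

**Lemma 3.2.** *The sets $J(\sigma)$ can be chosen so that the following holds for every $1\le i<D$ and every $A\subseteq X_{i+1}$ with $|A|\le N/(6q)$. Fewer than $2N$ histories $\sigma$ of length $i$ satisfy $|J(\sigma)\cap A|\ge n_{i+1}/q$.*

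*Proof.* Choose the sets independently and uniformly at random, and fix $i$ and $A$. By the Chernoff bound in Appendix A, a given history satisfies the inequality with probability at most $2^{-n_{i+1}/q}=2^{-q^6n_i}$. The number of histories of length $i$ is at most
$$M^{2Ln_i}=\exp(14q^4n_i\ln q)\le\exp(q^5n_i).$$
So the number of histories satisfying the inequality is a sum of independent indicators with mean at most $1$. It reaches $2N$ with probability at most $2^{-2N}$. A union bound over fewer than $D2^N$ pairs $(i,A)$ finishes the proof, since $D<2^N$. ∎

Order the parents arbitrarily. For a history $\sigma$ of length at least $\ell$, the list $\sigma_\ell$ names $L$ children of each parent in $J(\sigma_1,\dots,\sigma_{\ell-1})$. Let $C_\ell(\sigma)$ be the set of these $n_\ell L$ children. It depends only on $\sigma_1,\dots,\sigma_\ell$. The objective is the XOS function
$$f(T)=\max_{\sigma\text{ of length }D}\ \sum_{\ell=1}^D\frac{|T\cap C_\ell(\sigma)|}{n_\ell L}.$$

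**Lemma 3.3.** *In this instance $\mathrm{OPT}_A\ge D/2$ and $\mathrm{OPT}_\beta\le2$.*

*Proof.* **Optimal adaptive.** Select all $DN\le k/2$ parents, and build $\sigma$ level by level. For each parent in $J(\sigma_1,\dots,\sigma_{\ell-1})$, name $L$ realized children if possible, and $L$ arbitrary children otherwise. Select all named children that are realized. There are at most $k/2$ of them.

The set of parents used at a level depends only on earlier levels. Each parent has $q^5$ realized children in expectation, so by Chebyshev's inequality it has at least $L$ with probability at least $1/2$. Each level thus contributes at least $1/2$ in expectation.

**Locally adaptive.** Fix a $\beta$-local policy, and call a parent *rich* if $b_x\ge L/q=q^3$. By (1), the number of rich parents is at most
$$\frac{\beta k}{q^3}\le\frac k{24Dq}\le\frac N{6q}.$$
Call a history $\sigma$ of length $i\in[1,D-1]$ *steering* if at least $n_{i+1}/q$ parents in $J(\sigma)$ are rich. By Lemma 3.2 there are at most $2ND\le k$ steering histories.

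Let $\mathcal C$ be the family of all sets $C_\ell(\sigma)$ where $\sigma$ is steering and has length at least $\ell$. This family has at most $k^2$ members and is fixed before the realization. Each $C\in\mathcal C$ has size at least $q^{11}$, so
$$\Pr\big[|R\cap C|\ge|C|/q\big]\le2^{-q^{10}}\le k^{-3}.$$
With probability at least $1-1/k$, less than a $1/q$ fraction of every member of $\mathcal C$ is realized. Assume this event.

Let $T$ be the selected set and let $\sigma$ be any history of length $D$. Let $i$ be the length of the longest steering prefix of $\sigma$, with $i=0$ if there is none. We bound the terms in the definition of $f$.

- A level $\ell\le i$ contributes at most $1/q$, because $C_\ell(\sigma)\in\mathcal C$ and $T\subseteq R$.
- Level $i+1$ contributes at most $1$.
- At a level $\ell\ge i+2$, the prefix of length $\ell-1$ is not steering. Fewer than $n_\ell/q$ of its parents are rich, and each supplies at most $L$ nodes of $T\cap C_\ell(\sigma)$. Every other parent supplies at most $L/q$. The level contributes at most $2/q$.

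Hence $f(T)\le1+2D/q$ on this event, and $f(T)\le D$ always. Since $D\le q/14$, the expected value is at most $1+1/7+D/k\le2$. ∎

This proves part 1 of Theorem 3.1.

### 3.2 The upper bound

We begin with two general lemmas. The first is a form of Marton's transportation inequality [10]. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

**Lemma 3.4.** *Let a random set $T\subseteq R$ and a discrete random variable $\mathbf b$ be jointly distributed with $R$. Using additional randomness, one can define a set $R'$ that has the law of $R$, is independent of $\mathbf b$, and satisfies*
$$\mathbb E|T\setminus R'|\le\sqrt{2\,I(R;\mathbf b)\,\mathbb E|T|}.$$

*Proof.* Number the children. Let $\xi_j$ be the indicator of $j\in R$, and let $q_j=\Pr[\xi_j=1\mid\mathbf b,\xi_1,\dots,\xi_{j-1}]$. Use a fresh coin for each $j$, as follows.

- If $\xi_j=1$, put $j$ in $R'$ with probability $\min\{1,p_j/q_j\}$.
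- If $\xi_j=0$, put $j$ in $R'$ with probability $(p_j-q_j)_+/(1-q_j)$.

Conditioned on $\mathbf b$ and the first $j-1$ coordinates of both sets, $j\in R'$ has probability exactly $p_j$. So $R'$ has the required law and is independent of $\mathbf b$.

Given $(R,T,\mathbf b)$, a child $j\in R$ is missing from $R'$ with probability $\delta_j=(1-p_j/q_j)_+$. By Cauchy–Schwarz,
$$\big(\mathbb E|T\setminus R'|\big)^2\le\mathbb E|T|\cdot\sum_j\mathbb E[\xi_j\delta_j^2]=\mathbb E|T|\cdot\sum_j\mathbb E\frac{(q_j-p_j)_+^2}{q_j},$$
where $0/0=0$. For $q\ge p$, the binary relative entropy satisfies
$$\mathrm{kl}(q\|p)=\int_p^q\frac{q-t}{t(1-t)}\,dt\ge\frac{(q-p)^2}{2q}.$$
Since $R$ has a product law, the chain rule gives $\sum_j\mathbb E\,\mathrm{kl}(q_j\|p_j)=I(R;\mathbf b)$. The lemma follows. ∎

For $W\subseteq Y$ let $\mu(W)=\mathbb E\max_{j\in R\cap W}f(\{j\})$, where an empty maximum is $0$.

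**Lemma 3.5.** *If $f$ is monotone and subadditive, every random set $T\subseteq R\cap W$ satisfies $\mathbb Ef(T)\le2(1+\mathbb E|T|)\,\mu(W)$.*

*Proof.* Let $H=\{j\in W:f(\{j\})>2\mu(W)\}$. By Markov's inequality, $R\cap H$ is empty with probability at least $1/2$. By independence, a given $j\in H$ is then the only realized node of $H$ with probability at least $p_j/2$. Hence $\sum_{j\in H}p_jf(\{j\})\le2\mu(W)$. Now take expectations in
$$f(T)\le\sum_{j\in R\cap H}f(\{j\})+2\mu(W)|T|.\qquad∎$$

We turn to part 2 of the theorem. We may assume $\beta\le k/2$, because $\mathrm{OPT}_\beta$ is nondecreasing in $\beta$ and $\rho\le2$ at $\beta=\lfloor k/2\rfloor$.

Let $(S^*,T^*)$ be an optimal adaptive policy. Split $S^*$ into $m\le2k/\beta$ groups $S_1,\dots,S_m$ of at most $\beta$ parents each. Partition $\mathcal N(S^*)$ into sets $Y_i\subseteq\mathcal N(S_i)$. For a vector $b\in\mathbb Z_{\ge0}^m$ define
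$$V(b)=\mathbb E\max\big\{f(T):T\subseteq R\cap\mathcal N(S^*),\ |T\cap Y_i|\le\beta b_i\text{ for all }i\big\}.$$
Any such $T$ fits into $\|b\|_1$ blocks, namely $b_i$ copies of the block with parents $S_i$ and $\beta$ slots. One $\beta$-local policy can afford $\lfloor k/(2\beta)\rfloor\ge k/(4\beta)$ of these blocks. Dividing the blocks among several policies and using subadditivity, we get
$$V(b)\le\Big(1+\frac{4\beta\|b\|_1}k\Big)\mathrm{OPT}_\beta.\tag{4}$$
In particular, $V(L,\dots,L)\le(1+8L)\,\mathrm{OPT}_\beta$ for every integer $L\ge1$.

The next lemma performs one round of the decomposition.

**Lemma 3.6.** *Let $L\ge2^{20}$ be an integer. Let $T\subseteq R\cap\mathcal N(S^*)$ be a random set with $|T|\le k$, such that each $T\cap Y_i$ is either empty or larger than $\beta L$. Using additional randomness, one can define $T'\subseteq T$ with*
$$\mathbb Ef(T\setminus T')\le21\,\mathrm{OPT}_\beta\qquad\text{and}\qquad\mathbb E|T'|\le(\beta L)^{-1/4}\,\mathbb E|T|.$$

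*Proof.* Let $c_i=\lceil|T\cap Y_i|/\beta\rceil$. Each $c_i$ is either $0$ or larger than $L$. Also $\sum_ic_i\le3k/\beta$ and $c_i\le2|T\cap Y_i|/\beta$.

We hide the vector $c$ under noise. Consider the distribution
$$\nu(r)=\frac4{(r+1)(r+2)(r+3)},\qquad r=0,1,2,\dots$$
It has mean $1$, and $1/\nu(r)\le r^3$ for $r\ge4$. Draw fresh independent variables $\eta_i\sim\nu$, and set $\mathbf b_i=\max\{c_i,\eta_i\}$. Then $\mathbb E\|\mathbf b\|_1\le5k/\beta$.

Given $(R,T)$, the coordinates of $\mathbf b$ are independent. If $c_i=0$, then $\mathbf b_i$ has law $\nu$. Otherwise its density with respect to $\nu$ is at most $1/\nu(c_i)\le c_i^3$. Therefore
$$I(R;\mathbf b)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\mathbf b\mid R,T)\,\big\|\,\nu^{\otimes m}\big)\le\mathbb E\sum_{i:c_i>0}3\ln c_i\le\frac{6\ln L}{\beta L}\,\mathbb E|T|.$$
The last step uses $\ln c_i\le c_i(\ln L)/L$ for $c_i>L$.

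Take $R'$ from Lemma 3.4 and let $T'=T\setminus R'$. Since $12\ln L\le\sqrt L$,
$$\mathbb E|T'|\le\sqrt{\frac{12\ln L}{\beta L}}\ \mathbb E|T|\le(\beta L)^{-1/4}\,\mathbb E|T|.$$
The set $T\setminus T'$ lies in $R'$ and has at most $\beta\mathbf b_i$ nodes in each $Y_i$. Since $R'$ has the law of $R$ and is independent of $\mathbf b$, we get $\mathbb Ef(T\setminus T')\le\mathbb EV(\mathbf b)$. By (4), this is at most $21\,\mathrm{OPT}_\beta$. ∎

*Proof of Theorem 3.1, part 2.* Let $u=\beta\ln k$ and $L=\max\{2^{20},\lceil\rho\rceil\}$. Then $\beta L\ge u/\ln u\ge\sqrt u$. Start with $T=T^*$ and an empty set $F$, and repeat the following two steps $r=\lceil8\ln k/\ln u\rceil\le8\rho$ times.

1. For every $i$ with $|T\cap Y_i|\le\beta L$, move $T\cap Y_i$ from $T$ to $F$.
2. Apply Lemma 3.6, set aside the piece $T\setminus T'$, and replace $T$ by $T'$.

Each $Y_i$ contributes to $F$ at most once, since it is disjoint from $T$ afterwards. Hence $\mathbb Ef(F)\le V(L,\dots,L)\le(1+8L)\,\mathrm{OPT}_\beta$.

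The final set $T$ satisfies $\mathbb E|T|\le ku^{-r/8}\le1$. By Lemma 3.5,
$$\mathbb Ef(T)\le4\mu(\mathcal N(S^*))\le4V(1,\dots,1)\le36\,\mathrm{OPT}_\beta.$$
The set $T^*$ is the union of $F$, the $r$ pieces set aside, and the final $T$. By subadditivity,
$$\mathrm{OPT}_A\le(1+8L+21r+36)\,\mathrm{OPT}_\beta=O(\rho)\,\mathrm{OPT}_\beta.\qquad∎$$

## 4 Optimization with demand queries

Theorem 3.1 shows that fairly good local policies always exist for subadditive functions. For submodular functions, the algorithm of [4] finds a good local policy greedily. We now show that this step has no analogue for XOS functions, even with demand queries.

### 4.1 Hardness for XOS functions

**Theorem 4.1.** *For all integers $M\ge2$ and $\lambda\ge\log_2M$ there is a distribution over XOS instances with $n=\lambda M^3$ children such that:*

- *every instance has a $1$-local policy of value at least $(1-1/e)\lambda M$;*
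- *every randomized algorithm that makes at most $2^\lambda/M$ value and demand queries in the first stage obtains expected value $O(\lambda)$, even if its second stage is optimal.*

*In particular, an algorithm with polynomially many queries has approximation factor $\Omega((n/\log n)^{1/3})$.*

*Proof.* Arrange the children in $\lambda M^2$ rows and $M$ columns, with one parent per row. All probabilities are $1/M$, and $k=2\lambda M$. Let $H$ be a uniformly random set of $\lambda M$ rows, and let $h_H(T)$ be the number of rows of $H$ that meet $T$. Define
$$g(T)=\max\Big\{(\lambda+1)\mathbf 1[T\ne\emptyset],\ 6\max_c|T\cap\text{column }c|\Big\},\qquad f_H=\max\{g,h_H\}.$$
These functions are XOS.

**Completeness.** Give one slot to each parent in $H$. Each of these parents has a realized child with probability at least $1-1/e$.

**A query rarely detects $H$.** Fix prices $\pi$, and let $\Pi=\max_T(g(T)-\pi(T))\ge0$. The functions $f_H$ and $g$ have the same demanded sets unless
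$$h_H(T)-\pi(T)\ge\Pi\quad\text{for some nonempty }T.\tag{5}$$
For a row $x$ let $u_x=\max_c(1-\pi_{x,c})_+\in[0,1]$. The left side of (5) is at most $Z=\sum_{x\in H}u_x$, and $\mathbb EZ=\frac1M\sum_xu_x$. Averaging over the columns gives
$$\Pi\ge\frac1M\sum_c\sum_x(6-\pi_{x,c})_+\ge6\,\mathbb EZ.$$
If (5) holds, some price is at most $1$, because $h_H(T)\le|T|$. Buying that single child shows $\Pi\ge\lambda$. So (5) implies $Z\ge\max\{6\,\mathbb EZ,\lambda\}$, which has probability at most $2^{-\lambda}$.

For a value query on a nonempty set $T$, apply this bound with price $0$ on $T$ and prohibitive prices elsewhere. Then $\Pi=g(T)$, so $f_H(T)=g(T)$ except with probability $2^{-\lambda}$.

**Soundness.** Fix the algorithm's coins and run its first stage on $g$, with the same bound on the number of queries. This yields a set $S$ of at most $k$ parents that does not depend on $H$. The run on $f_H$ differs with probability at most $1/M$. Any feasible set has value at most $6k$, so this case contributes at most $12\lambda$.

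Otherwise the value is at most $g(R\cap\mathcal N(S))+|S\cap H|$. We have $\mathbb E|S\cap H|\le2\lambda$. Each column contains at most $2\lambda$ nodes of $R\cap\mathcal N(S)$ in expectation. By the Chernoff bound, the expected maximum over the columns is at most
$$12\lambda+M\sum_{t>12\lambda}2^{-t}\le12\lambda+1.$$
The total expected value is therefore $O(\lambda)$.

For an algorithm with $n^c$ queries, take $M$ large and $\lambda=\lceil(4c+1)\log_2M\rceil$. Then $n^c\le M^{4c}\le2^\lambda/M$, and the approximation factor is $\Omega(M)=\Omega((n/\log n)^{1/3})$. ∎

### 4.2 A nearly matching algorithm

We use two known results.

- For a subadditive function and a cardinality bound, polynomially many demand queries suffice to find a feasible set with at least half the optimal value [3, Theorem 5.1]. Prohibitive prices let us apply this to any subset of the children.
- For a monotone submodular function and a cardinality bound, the greedy algorithm obtains at least $1-1/e>1/2$ of the optimal value [12].

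**Theorem 4.2.** *Adaptive seeding of monotone subadditive functions has a randomized $O(n^{1/3})$-approximation that makes polynomially many value and demand queries.*

*Proof.* Let $\alpha=n^{1/3}$ and $\kappa=\lfloor k/2\rfloor\ge k/3$. For a set $S$ of at most $\kappa$ parents define
$$v(S)=\mathbb E\max\{f(T):T\subseteq R\cap\mathcal N(S),\ |T|\le\kappa\}.$$
After selecting $S$, the algorithm of [3] obtains at least $v(S)/2$. Let $S^*$ maximize $v$. Splitting each stage of an optimal policy into three parts shows that $\mathrm{OPT}_A\le9v(S^*)$.

Call a child *likely* if $p_j\ge1/\alpha$, and *rare* otherwise. The *mass* of a set of children is the sum of their probabilities. We construct three kinds of candidates for the first stage.

1. **Likely children.** Use [3] to find a set $U$ of at most $\kappa$ likely children with at least half the best value among such sets. Let $S_1$ contain one parent of each. Color $U$ uniformly at random with $\lceil\alpha\rceil$ colors. Each color class is stochastically dominated by $U\cap R$, so subadditivity gives $f(U)\le\lceil\alpha\rceil v(S_1)$.

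2. **A single child.** The function $S\mapsto\mu(\mathcal N(S))$ is monotone and submodular, and can be computed from the singleton values. The greedy algorithm finds a set $S_2$ of at most $\kappa$ parents with $\mu(\mathcal N(S^*))\le2\mu(\mathcal N(S_2))\le2v(S_2)$.

3. **Rare children.** Greedily choose at most $\kappa$ parents to cover as much uncovered rare mass as possible. If they cover new mass at least $\alpha$, record them, mark their children as covered, and repeat. Otherwise stop. The total rare mass is at most $n/\alpha=\alpha^2$, so we record $\ell\le\alpha$ sets $S^{(1)},\dots,S^{(\ell)}$.

Let $W$ be the set of rare children in $\mathcal N(S^*)$ that remain uncovered. By the stopping rule, its mass is less than $2\alpha$. Lemma 3.5 then gives $\mathbb Ef(R\cap W)\le4(1+2\alpha)v(S_2)$.

Split the best second-stage set for $S^*$ into its likely nodes, its nodes in $W$, and its remaining nodes in each $\mathcal N(S^{(i)})$. By subadditivity,
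$$v(S^*)\le2\lceil\alpha\rceil v(S_1)+4(1+2\alpha)v(S_2)+\sum_{i=1}^\ell v(S^{(i)}).$$
The algorithm selects $S_1$, $S_2$, or a uniformly random recorded set, each with probability $1/3$. It uses $S_1$ in the last case if no set was recorded. The expected value is $\Omega(v(S^*)/\alpha)$. ∎

When all probabilities equal $1$, the first candidate alone gives a $6$-approximation. The polynomial loss in Theorem 4.1 is therefore caused by the randomness of the second stage.

## A Chernoff bound

**Theorem A.1.** *Let $Z$ be a sum of independent $[0,1]$-valued random variables, or the sum of a uniform sample drawn without replacement from a list of numbers in $[0,1]$. Then $\Pr[Z\ge t]\le2^{-t}$ for every $t\ge6\,\mathbb EZ$.*

*Proof.* In the independent case, $\mathbb E\,6^Z\le\exp(5\,\mathbb EZ)$. The same bound holds without replacement, because convex functions of the sum have no larger expectation than under sampling with replacement [7, Theorem 4]. Markov's inequality gives $\Pr[Z\ge t]\le(e^{5/6}/6)^t\le2^{-t}$. ∎
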